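\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}

\newcommand{\ccert}{c_{\mathrm{cert}}}
\newcommand{\cuniv}{c_{\mathrm{univ}}}
\newcommand{\cF}{c_{\mathcal F}}
\newcommand{\set}[1]{\{#1\}}

\title{The Price of Partial Counterexamples in Attribute Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Attribute exploration can be arranged so that the expert confirms as few implications
  as possible.  We ask how close it can come to minimizing the number of all questions.
  Let $n$ be the number of attributes and $s$ the length of a shortest run of Borchmann's
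  general algorithm, where $2\le s\le 2^{(1-\varepsilon)n}$ for a fixed $\varepsilon>0$.
  In the worst case over background knowledge and consistent experts, the best strategy,
  randomized or not, asks $\Theta(sn)$ questions if counterexamples may be partial.  If
  they are complete, it asks $s\cdot\min\set{s,n}$ questions, up to a factor $O(\log n)$
  in either direction.  For $s=2$ the two numbers are $\Theta(n)$ and $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

Attribute exploration~\cite{GW} determines the implications of a domain by proposing them
to an expert, who either confirms them or supplies a counterexample.  Borchmann~\cite{Bor}
gave a general form of the method, in which the background knowledge consists of two
closure operators, any undecided implication may be asked, and counterexamples may be
partial, as in~\cite{BGSS}.  Extending earlier results~\cite{Stumme,Distel}, he showed that
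on a finite attribute set a suitable choice of questions minimizes the number of
\emph{confirmed} implications.

The expert has to answer the rejected questions as well.  Borchmann and Ganter~\cite{BG}
observe that the indispensable counterexamples can be counted in hindsight, do not expect
an optimality result for the counterexamples actually given, and name the minimization of
expert interaction as a next step.  Our purpose is to determine how much of the minimality
theorem survives when all questions are counted.  The freedom in the general algorithm
provides a yardstick, namely the length $s$ of its shortest run.  This length is the same
for partial and for complete counterexamples.  The difficulty of finding a short run is
not.

We assume throughout that the expert's answers are consistent with a closure operator, and
we count questions, not computation time.  On $n$ attributes, $sn$ questions always
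suffice.  We shall show that with partial counterexamples this is optimal in the worst
case, up to a constant factor, for $2\le s\le 2^{(1-\varepsilon)n}$ and fixed
$\varepsilon>0$.  With complete counterexamples we give a strategy that asks
$O(s^2\log n)$ questions, and in the same range of $s$ the smaller of these two upper
bounds is optimal up to logarithmic factors.  In the second bound, $n$ can even be replaced
by the height of the lattice of sets allowed by the background knowledge.  Without any
background knowledge, the best possible worst-case ratio to the shortest run is
$\Theta(n)$ for partial counterexamples, and lies between $\Omega(n/\log n)$ and $n$ for
complete ones.

The closest earlier results concern monotone Boolean functions, which can be identified
with $O(n)$ membership queries for each minimal true or maximal false
point~\cite{Gainanov,GKM}.  Our bound $sn$ is a direct adaptation of that method.  The
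algorithms of~\cite{AFP,ABT} learn Horn theories with a number of queries polynomial in $n$
and the size of a base, but they use equivalence queries, which exploration does not offer.
From~\cite{AFP} we take the idea of intersecting two sets that violate the same
implication, and from~\cite{BHL} the use of binary search to make the dependence on the
number of attributes logarithmic.  We are not aware of earlier results of this kind that
separate partial from complete counterexamples.

The next two sections fix notation, recall the general algorithm and determine its shortest
runs.  We then give the upper bounds.  The lower bounds follow, first for partial and then
for complete counterexamples, and Corollary~\ref{cor:main} collects the results.  We close
with the gaps that remain.

\section{Preliminaries}

Let $M$ be a set of attributes.  We write $A+m$ for $A\cup\set m$, and $\log$ for the
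binary logarithm.  A set $X\subseteq M$ \emph{violates} an implication $A\to B$ if
$A\subseteq X$ and $B\not\subseteq X$.  A closure operator on $M$ is determined by its
closed sets, which can be any family that contains $M$ and is closed under intersections.
We write $c_1\le c_2$ if $c_1(A)\subseteq c_2(A)$ for all $A$.  For closure operators this
means that every $c_2$-closed set is $c_1$-closed.  The \emph{height} of a closure operator
is the greatest length $h$ of a chain $X_0\subsetneq\dots\subsetneq X_h$ of its closed sets.

An exploration starts from two known closure operators $\ccert\le\cuniv$ and has to find an
unknown closure operator $c$ between them, the \emph{target}.  There is \emph{no background
knowledge} if $\ccert(A)=A$ and $\cuniv(A)=M$ for all $A$.  We shall always assume:
\begin{itemize}
\item[(H)] $\ccert$ has finite height $h\ge1$, and all its closed sets other than $M$ are
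  finite.
\end{itemize}
If $|M|=n$ is finite, then (H) holds with $h\le n$, unless there is nothing to explore.
Under (H), every set $B$ has a finite subset $B_0$ with $\ccert(B_0)=\ccert(B)$.

\begin{Definition}
  An \emph{expert with target $c$} is a function $q$ on implications that confirms
  $A\to B$ if $B\subseteq c(A)$, and otherwise returns a \emph{counterexample} $(C,D)$ with
  \[
    A\subseteq C,\qquad B\cap D\ne\emptyset,\qquad c(C)\cap D=\emptyset .
  \]
  The expert is \emph{$k$-partial} if always $|M\setminus(C\cup D)|\le k$, and
  \emph{complete} if it is $0$-partial.  In a complete counterexample the set $C$ is
  $c$-closed, and we identify the counterexample with $C$.
\end{Definition}

These experts are partial domain experts in the sense of~\cite{Bor}.  As in~\cite{BG}, we
require consistency with a target explicitly.  The two axioms in~\cite{Bor} do not enforce
it, since they allow an expert to confirm $\set x\to\set y$ and $\set y\to\set z$ and to
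reject $\set x\to\set z$ with $(\set x,\set z)$.

From now on, \emph{closed} without qualification means closed under the target.  A set is
\emph{$m$-maximal} if it is maximal among the closed sets that omit the attribute $m$, and
\emph{irreducible} if it is $m$-maximal for some $m$.  By (H), every closed set omitting $m$
is contained in an $m$-maximal one.  If an $m$-maximal set is an intersection of closed
sets, then it equals one of them, because one of them omits $m$.

\begin{Definition}
  A \emph{base} is a set $\mathcal L$ of implications such that the closed sets are exactly
  the $\ccert$-closed sets violating no member of $\mathcal L$.  An \emph{essential set} is
  an irreducible set that is not $\cuniv$-closed.  We denote by $b$ the least size of a
  base and by $\mu$ the number of essential sets, and we put $s:=b+\mu$.
\end{Definition}

\section{Shortest Runs of General Attribute Exploration}

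The algorithm of~\cite{Bor} updates its two operators in place.  We shall keep the names
$\ccert$ and $\cuniv$ for the input and write $c_-$ and $c_+$ for the current values.  Thus
$c_-(A)$ is the least $\ccert$-closed superset of $A$ that violates no implication confirmed
so far.  The update rules for counterexamples amount to the following definition of $c_+$.
We have $m\notin c_+(A)$ if and only if $m\notin\cuniv(A)$ or some counterexample $(C,D)$
received so far satisfies
\begin{equation}\label{eq:refuted}
  A\subseteq c_-(C)\quad\text{and}\quad c_-(C+m)\cap D\ne\emptyset .
\end{equation}
Clearly $c_-\le c$.  If~\eqref{eq:refuted} holds, then $c(C)$ contains $A$ and omits $m$, so
that $c\le c_+$.  As answers arrive, $c_-$ increases and $c_+$ decreases.  The map $c_+$
need not be idempotent, and we shall not assume that it is.

\begin{Algorithm}[General Attribute Exploration~\cite{Bor}]\label{alg:general}
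  As long as there are finite sets $A,B$ with $c_-(A)\subsetneq B\subseteq c_+(A)$, choose
  such a pair, ask the expert $A\to B$, and update $c_-$ and $c_+$.
\end{Algorithm}

By (H), the algorithm terminates exactly when $c_-=c_+$.  A \emph{strategy} is a rule that
chooses the next question from $\ccert$, $\cuniv$ and the previous answers.  A
\emph{randomized strategy} is a probability distribution on strategies, and for it we count
the expected number of questions.

Most of our questions concern a single attribute.  To \emph{test} $(A,m)$ means to ask
$A\to c_-(A)+m$ if $m\in c_+(A)\setminus c_-(A)$, and to ask nothing otherwise.  Afterwards
either $m\in c_-(A)$ or $m\notin c_+(A)$, and we call the test \emph{positive} or
\emph{negative} accordingly.  An essential set $F$ is \emph{recorded} if $m\notin c_+(F)$
for some $m$ such that $F$ is $m$-maximal.

\begin{Lemma}\label{lem:stop}
  Every recorded set equals $c(C)$ for some counterexample $(C,D)$ received so far.
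  Moreover, $c_-=c_+$ if and only if $c_-=c$ and all essential sets are recorded.
\end{Lemma}
\begin{proof}
  Let $F$ be recorded by means of $m$.  The set $\cuniv(F)$ is a closed proper superset of
  $F$, so it contains $m$.  Hence some counterexample $(C,D)$ satisfies~\eqref{eq:refuted}
  for $F$ and $m$.  Then $c(C)$ contains $F$ and omits $m$, and therefore $c(C)=F$.

  If $c_-=c_+$, then both equal $c$, and all essential sets are recorded.  For the converse
  let $a\notin c(A)$, and choose an $a$-maximal set $F\supseteq c(A)$.  If $F$ is
  $\cuniv$-closed, then $a\notin\cuniv(A)$.  Otherwise $F$ is recorded, and we take $m$ and
  $(C,D)$ as above.  Since $c_-=c$, we have $A\subseteq F=c_-(C)$.  The set $c_-(C+a)$ is a
  closed proper superset of $F$.  It therefore contains $m$ and hence $c_-(C+m)$, so it
  meets $D$.  In both cases $a\notin c_+(A)$.
\end{proof}

A shortest run plays the role of a smallest teaching set~\cite{GK}.  The lower bound in the
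next statement is essentially the remark in~\cite{BG} on indispensable counterexamples.

\begin{Theorem}\label{thm:shortest}
  For every expert, Algorithm~\ref{alg:general} has a terminating run if and only if $s$ is
  finite, and a shortest run then consists of exactly $s$ questions.
\end{Theorem}
\begin{proof}
  By Lemma~\ref{lem:stop}, a terminating run confirms a base and receives a different
  counterexample for each essential set.  So it has at least $b+\mu$ questions.

  Conversely, let $s$ be finite and take a base of size $b$.  By (H) we may assume that its
  conclusions are finite.  For each of its members $P\to Q$, ask $P\to c_-(P)\cup Q$ unless
  $Q\subseteq c_-(P)$.  These questions are admissible and are confirmed, and afterwards
  $c_-=c$.  One test for each essential set records it, and Lemma~\ref{lem:stop} applies.
\end{proof}

For finite $M$, the \emph{minimal premise strategy} of~\cite{Bor} asks $A\to c_+(A)$ for a
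minimal set $A$ with $A=c_-(A)\ne c_+(A)$.  It receives exactly $b$ confirmations, but its
runs can be very long.  Suppose that there is no background knowledge, that all sets are
closed, and that the expert always returns the premise as a complete counterexample.  Then
every proper subset of $M$ becomes a premise, although $s=n$.

\section{Finding Irreducible Counterexamples}

To stay near a shortest run, we shall enlarge counterexamples to irreducible ones.  This can
always be done one attribute at a time.  If counterexamples are nearly complete, it can be
done at a cost that does not involve the number of attributes.

\begin{Lemma}\label{lem:climb}
  Suppose that $A=c_-(A)$ and $m\notin c_+(A)$ at some point of a run.  Then an $m$-maximal
  set $F\supseteq A$ with $m\notin c_+(F)$ can be obtained
  \begin{enumerate}[i)]
  \item with at most $n-1$ questions, if $|M|=n$ is finite;
  \item with at most $1+b\,(k+1+\lceil\log h\rceil)$ questions, if $b$ is finite and the
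    expert is $k$-partial.
  \end{enumerate}
  Neither procedure needs to know $b$ or $k$.
\end{Lemma}
\begin{proof}
  For i), start with $F:=A$.  For each $a\notin A+m$ in turn, test $(F+a,m)$, and add $a$
  to $F$ if the test is negative.  In the end $m\notin c_+(F)$, while $m\in c(F+a)$ for
  every $a\notin F$.  Hence $F$ is closed and $m$-maximal.

  For ii), we first note that every set $V$ with $m\notin c_+(V)$ can be \emph{completed},
  with at most $k$ questions, to a closed set $X\supseteq V$ with $m\notin c_+(X)$.  If
  $m\notin\cuniv(V)$, take $X=\cuniv(V)$.  Otherwise some counterexample $(C,D)$
  satisfies~\eqref{eq:refuted} for $V$ and $m$.  Test $(C,e)$ for the at most $k$ attributes
  $e\notin C\cup D$.  Afterwards $c_-(C)=c(C)$, and we take this set as $X$.

  We now put $X_1:=A$ and proceed in rounds.  Let $c_i$ be the value of $c_-$ at the start
  of round $i$.  At that time $X_i$ is $c_i$-closed and $m\notin c_+(X_i)$.  Choose an
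  unrefinable chain
  \[
    X_i=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_\ell
  \]
  of $c_i$-closed sets such that $W_\ell$ is maximal among the $c_i$-closed sets omitting
  $m$.  Then $\ell\le h$.  Test $(W_\ell,m)$.  If the test is negative, then $c(W_\ell)$ is
  $c_i$-closed and omits $m$, so it equals $W_\ell$.  Since all closed sets are
  $c_i$-closed, $W_\ell$ is $m$-maximal, and we return it.

  Otherwise we say that the round \emph{fails}.  Binary search with at most
  $\lceil\log h\rceil$ tests then yields consecutive members $V_i\subsetneq Y_i$ of the
  chain with $m\notin c_+(V_i)$ and $m\in c_-(Y_i)$.  Complete $V_i$ to a closed set
  $X_{i+1}$ and begin the next round.  Note that $X_i\subseteq V_i\subseteq X_{i+1}$.

  A failing round takes at most $k+1+\lceil\log h\rceil$ questions, so it remains to show
  that at most $b$ rounds fail.  Fix a base $\mathcal L$ of size $b$.  Each $Y_i$ is
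  $\ccert$-closed, and it is not closed because $m\in c(Y_i)\setminus Y_i$.  It therefore
  violates a member of $\mathcal L$.  Suppose that $Y_i$ and $Y_j$, where $i<j$, violate the
  same member $P\to Q$.  The set $Y_j$ is $c_j$-closed and omits $m$, whereas
  $m\in c_j(Y_i)$.  Thus $Y_i\not\subseteq Y_j$.  As $V_i\subseteq X_{i+1}\subseteq Y_j$, we
  obtain
  \[
    V_i\subseteq Y_i\cap Y_j\subsetneq Y_i .
  \]
  The intersection is $c_i$-closed and the chain in round $i$ was unrefinable, so
  $Y_i\cap Y_j=V_i$.  It follows that $P\subseteq V_i\subseteq X_{i+1}$.  Since $X_{i+1}$ is
  closed, $Q\subseteq X_{i+1}\subseteq Y_j$.  This contradicts the choice of $P\to Q$.
\end{proof}

We combine these procedures with the choice of minimal premises.

\begin{Algorithm}[Exploration with Irreducible Counterexamples]\label{alg:irr}
  We maintain a family $\mathcal F$ of closed sets, initially empty, and write
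  \[
    \cF(X):=\cuniv(X)\cap\bigcap\set{F\in\mathcal F\mid X\subseteq F}.
  \]
  \begin{enumerate}[i.]
  \item Choose a minimal set $A$ with $A=c_-(A)\ne\cF(A)$, and stop if there is none.
    Choose a finite set $B\supsetneq A$ with $\ccert(B)=\cF(A)$.
  \item If $B\subseteq c_+(A)$, ask $A\to B$.  If the expert confirms, return to step i.
  \item Now there is some $m\in B\setminus c_+(A)$.  Find an $m$-maximal set $F\supseteq A$
    by Lemma~\ref{lem:climb}, add it to $\mathcal F$, and return to step i.
  \end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{thm:upper}
  Assume (H) and let $s$ be finite.  Then Algorithm~\ref{alg:irr} produces a terminating
  run of Algorithm~\ref{alg:general}.  Depending on the procedure used in step iii, the
  number of questions is at most
  \begin{enumerate}[i)]
  \item $b+n\mu$, for every expert, if $|M|=n$ is finite;
  \item $b+2\mu+b\mu\,(k+1+\lceil\log h\rceil)$, for every $k$-partial expert.
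  \end{enumerate}
\end{Theorem}
\begin{proof}
  All questions are admissible in Algorithm~\ref{alg:general}, and $c\le\cF$ holds
  throughout.  In step iii we have $A\subseteq F$ and $m\in\cF(A)\setminus F$ before $F$ is
  added.  So $F$ is neither $\cuniv$-closed nor already in $\mathcal F$.  Hence step iii is
  reached at most $\mu$ times, each time after at most one rejection in step ii.

  To count the confirmations in step ii, fix a base $\mathcal L$ of size $b$.  If $A\to B$
  is confirmed, then $A$ is not closed, so it violates some $P\to Q$ in $\mathcal L$.  Just
  before the confirmation, $c_-(P)\subseteq A$ violates $P\to Q$ as well, and so it is not
  $\cF$-closed.  The minimality of $A$ gives $c_-(P)=A$.  After the confirmation,
  therefore, $c_-(P)\supseteq\cF(A)\supseteq c(A)\supseteq Q$, and no $c_-$-closed set ever
  violates $P\to Q$ again.  Thus step ii receives at most $b$ confirmations.  Both bounds
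  now follow from Lemma~\ref{lem:climb}.

  When the algorithm stops, every $c_-$-closed set is $\cF$-closed, so $c_-=c=\cF$.  Every
  essential set is then an intersection of a $\cuniv$-closed set and members of
  $\mathcal F$, and hence belongs to $\mathcal F$.  All members of $\mathcal F$ are
  recorded, so $c_-=c_+$ by Lemma~\ref{lem:stop}.
\end{proof}

On a finite set, one strategy achieves both bounds up to a factor of two.  In step iii it
tries the second procedure and falls back on the first after $n$ questions.

\section{Exploring with Partial Counterexamples}

Our lower bounds use only one property of Algorithm~\ref{alg:general}: two experts with
different targets cannot give the same answers throughout a terminating run.  The bounds
therefore remain valid if arbitrary implications may be asked, or if background knowledge
is withheld.  To cover randomized strategies, it suffices to bound the average cost of every
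deterministic strategy under a fixed distribution on experts~\cite{Yao}.

We shall need many independent copies of a problem on a common set of attributes.  Let $M$
be the disjoint union of $U$ and $L$.  Fix $t\ge1$ distinct subsets of $U$ of a common size
$d$, called \emph{addresses}, and a family $\mathcal S$ of subsets of $L$ that is closed
under taking subsets.  For each address $A$ let $\mathcal S_A\subseteq\mathcal S$ be a
possibly empty family that is closed under intersections of nonempty subfamilies.  Consider
$M$ together with the sets
\begin{equation}\label{eq:frame}
  \begin{aligned}
    &X\cup Y &&\text{($X$ a proper subset of an address, $Y\in\mathcal S$)},\\
    &A\cup Y &&\text{($A$ an address, $Y\in\mathcal S_A$)}.
  \end{aligned}
\end{equation}
Two different addresses meet in a proper subset of both, so these are the closed sets of a
closure operator.  If $P\cap U$ is not an address, then the closure of $P$ is $P$ or $M$,
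and it does not depend on the families $\mathcal S_A$.

We hide one attribute at each address.  A complete counterexample has to show it, whereas a
partial expert can force the exhaustive search familiar from the learning of
singletons~\cite{Angluin}.

\begin{Theorem}\label{thm:partial}
  Let $M$ be finite and $|L|=\ell\ge2$, with $t$ addresses of size $d$.  There are operators
  $\ccert\le\cuniv$ with $h=d+2$ and a family of targets, each with $b=\mu=t$, such that the
  following holds.
  \begin{enumerate}[i)]
  \item For every complete expert with a target in the family, the minimal premise strategy
    asks exactly $2t$ questions.
  \item Every strategy asks at least $t(\ell-1)$ questions of some $\ell$-partial expert
    with a target in the family.  For randomized strategies the bound is $t(\ell-1)/2$.
  \end{enumerate}
\end{Theorem}
\begin{proof}
  Let $\mathcal S$ consist of the subsets of $L$ with at most one element.
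  In~\eqref{eq:frame}, define $\ccert$ by $\mathcal S_A=\mathcal S$ and $\cuniv$ by
  $\mathcal S_A=\emptyset$.  Then $h=d+2$.  For each choice $z$ of attributes $z_A\in L$,
  define a target $c_z$ by $\mathcal S_A=\set{\set{z_A}}$.  Its essential sets are the $t$
  sets $A+z_A$, and the $t$ implications $A\to\set{z_A}$ form a base.  An address is not
  closed while all its proper subsets are, so it is a premise in every base.  Hence
  $b=\mu=t$.

  For i), the minimal premises are the addresses that have not yet been dealt with.  The
  first question at $A$ is $A\to M$, and its only complete counterexample is $A+z_A$.  The
  second is $A\to A+z_A$.  It is confirmed, and no undecided premise remains at this
  address.

  For ii), fix a linear order on $M$.  We define how the expert $q_z$ answers an implication
  $P\to B$ that is false for $c_z$.  If $P\cap U$ is not an address, it returns the complete
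  counterexample $c_z(P)$.  If $P\cap U$ is an address $A$, then $c_z(P)=A+z_A$, and it
  returns
  \[
    \bigl(P,\ (U\setminus A)+m\bigr),\qquad m:=\min\bigl(B\setminus c_z(P)\bigr).
  \]
  Only attributes in $L$ are left open, so $q_z$ is $\ell$-partial.

  We claim that the answer to each question $P\to B$ can be computed from at most one
  comparison of the form ``is $z_A=a$?''.  If $P\cap U$ is not an address, the answer does
  not depend on $z$.  If $P\cap U=A$, it depends only on $z_A$, and it is enough to see that
  it is the same for all but at most one value.  If $P$ contains some $a\in L$, the question
  is confirmed unless $z_A=a$.  If $P=A$ and $B\subseteq A$, it is always confirmed.  If
  $P=A$ and $a=\min(B\setminus A)$, the answer is $(A,(U\setminus A)+a)$ unless $z_A=a$.
  This proves the claim.

  Every strategy thus determines $z$ by comparisons.  Answering ``no'' for as long as
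  another value remains possible forces $\ell-1$ comparisons at each address.  For the
  randomized bound, choose $z$ uniformly.  Fix a strategy, an address $A$ and the values at
  all other addresses.  Until the first ``yes'' at $A$, the attributes compared with $z_A$
  form a fixed sequence, which must contain at least $\ell-1$ different attributes.  The
  average number of comparisons at $A$ is therefore at least
  $(1+\dots+(\ell-1))/\ell=(\ell-1)/2$.  Summing over the addresses completes the proof.
\end{proof}

A set $U$ of $2\lceil\log t\rceil$ attributes has room for $t$ addresses.  On $n$ attributes
we thus obtain the deterministic lower bound $t(n-2\lceil\log t\rceil-1)$, while
Theorem~\ref{thm:upper} gives the upper bound $t(n+1)$.  So for deterministic strategies and
$b=\mu=2^{o(n)}$, the bound $b+n\mu$ is optimal up to a factor $1+o(1)$.

The loss of a factor of order $n$ does not depend on a special choice of background
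knowledge.

\begin{Corollary}\label{cor:plain}
  On $n$ attributes without background knowledge, there is a family of targets with
  $s=O(n^2)$ on which the minimal premise strategy asks $O(n^2)$ questions of every complete
  expert, while every randomized strategy asks $\Omega(n^3)$ questions of some partial
  expert.
\end{Corollary}
\begin{proof}
  Split $M$ into $U_1$, $U_2$ and $L$ with $|U_1|=|U_2|=v:=\lfloor n/3\rfloor$.  As
  addresses take the $v^2$ pairs with one element in each of $U_1$ and $U_2$, and consider
  the targets $c_z$ above.  Each has $1+(2v+1)(\ell+1)+v^2=O(n^2)$ closed sets.  Without
  background knowledge, a base is given by the implications $A\to\set{z_A}$ together with
  $\set{x,y}\to M$ for distinct $x,y$ in the same part.  So $b$ and $\mu$ are $O(n^2)$.  The
  minimal premise strategy receives $b$ confirmations, and with a complete expert each
  rejection produces a new closed set.  The lower bound $v^2(\ell-1)/2=\Omega(n^3)$ comes
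  from Theorem~\ref{thm:partial}.
\end{proof}

On infinite sets the same difference affects termination.  The criterion in~\cite{Bor}
requires that only finitely many closure operators lie between $\ccert$ and $\cuniv$.  Under
(H), and with nearly complete counterexamples, a suitable strategy needs no such assumption.

\begin{Corollary}
  Assume (H).  If the expert is $k$-partial for some finite $k$, then
  Algorithm~\ref{alg:irr}, with the second procedure in step iii, terminates whenever some
  run of Algorithm~\ref{alg:general} does.  In contrast, on every uncountable $M$ there are
  $\ccert\le\cuniv$ satisfying (H) with $h=2$ such that every deterministic strategy runs
  forever with some partial expert for which $s=2$.
\end{Corollary}
\begin{proof}
  The first claim follows from Theorems~\ref{thm:shortest} and~\ref{thm:upper}.  For the
  second, use the construction of Theorem~\ref{thm:partial} with $L=M$, the single address
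  $\emptyset$, and a well-order on $M$.  If all comparisons are answered ``no'', a given
  strategy compares $z_\emptyset$ with only countably many attributes.  Any two other
  attributes give different targets and the same run, so this run does not terminate.
\end{proof}

\section{Exploring with Complete Counterexamples}

We now show that neither the factor $\log h$ nor the product $b\mu$ can be dropped from
Theorem~\ref{thm:upper}.  We use the standard consequence of Kraft's inequality that in a
tree with at most $a$ children per node, any $N$ distinct leaves have average depth at least
$\log N/\log a$.

\begin{Lemma}\label{lem:log}
  On $n\ge2$ attributes there are $\ccert\le\cuniv$ such that every randomized strategy asks
  at least $\log(n-1)$ questions of some complete expert with $b=\mu=1$.
\end{Lemma}
\begin{proof}
  Fix $m\in M$, and put $\ccert(X)=X$ and $\cuniv(X)=X+m$.  For $x\ne m$ consider the target
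  with base $\set{\set x\to\set m}$.  Its only essential set is $M\setminus\set{x,m}$.  Let
  the expert return the closure of the premise.  Then every question has at most two
  possible answers, and there are $n-1$ targets.
\end{proof}

For the product we hide an $r\times r$ relation at each address.  Its rows give a base and
its columns give the essential sets, but the expert need not disclose much of a row or a
column in any one answer.

\begin{Theorem}\label{thm:complete}
  Let $M$ be finite and $|L|=2r\ge2$, with $t$ addresses.  There are $\ccert\le\cuniv$ such
  that every randomized strategy asks at least $tr^2/\log(r+1)$ questions of some complete
  expert with $b,\mu\le tr$.
\end{Theorem}
\begin{proof}
  Split $L$ into sets $R$ and $G$ of size $r$, and let $\mathcal S$ contain all subsets of
  $L$.  In~\eqref{eq:frame}, define $\ccert$ by $\mathcal S_A=\mathcal S$ and $\cuniv$ by
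  $\mathcal S_A=\set{Y\mid G\subseteq Y\subseteq L}$.  For each choice of relations
  $Z_A\subseteq R\times G$, define a target $c$ by letting $\mathcal S_A$ consist of the
  sets that violate no implication $\set x\to\set g$ with $(x,g)\in Z_A$.  This gives
  $2^{tr^2}$ distinct targets.

  The implications $A+x\to\set{g\mid(x,g)\in Z_A}$ for $x\in R$ form a base, so $b\le tr$.
  For $g\in G$ the set
  \[
    F_{A,g}:=A\cup\set{x\in R\mid(x,g)\notin Z_A}\cup(G\setminus\set g)
  \]
  is closed.  A closed set that is not $\cuniv$-closed has the form $A\cup Y$ with
  $G\not\subseteq Y$.  It is the intersection of $A\cup Y\cup G$ and the sets $F_{A,g}$ with
  $g\in G\setminus Y$.  Hence every essential set is one of the $F_{A,g}$, and $\mu\le tr$.

  Let $P\to B$ be false.  If $B\not\subseteq\cuniv(P)$, the expert returns $\cuniv(P)$.
  Otherwise $c(P)\ne\cuniv(P)$, so $P\cap U$ is an address and $\cuniv(P)=P\cup G$.  The
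  expert then picks some $g\in B\setminus c(P)$, which lies in $G$, and returns
  $(P\cup G)\setminus\set g$.  This set contains $P$, and it is closed because
  $g\notin c(P)$.  Over all targets, a fixed question has at most $r+1$ possible answers.
  The bound on the average depth now gives the claim.
\end{proof}

\begin{Corollary}\label{cor:plain-complete}
  On $n$ attributes without background knowledge, every randomized strategy asks
  $\Omega(n^2/\log n)$ questions of some complete expert with $s=O(n)$.
\end{Corollary}
\begin{proof}
  Take $r=\lfloor n/2\rfloor$, so that $|U|\le1$, and the single address $\emptyset$.
  Without background knowledge, the base above needs at most the additional implication
  $U\to M$, if $U\ne\emptyset$.  Every irreducible set is one of the sets $F_{\emptyset,g}$,
  one of the sets $L\setminus\set x$ with $x\in R$, or $L$.  Thus $s\le3r+2$.
\end{proof}

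This example has large height, and its expert chooses counterexamples evasively.  One might
hope for a nearly linear bound in $s$ once both features are excluded.  Our last example
shows that there is none.  We use Harris's inequality~\cite{Harris}: if the elements of a
random subset of a finite set are chosen independently, then conditioning on an increasing
event cannot raise the probability of a decreasing event.

\begin{Theorem}\label{thm:plane}
  For every sufficiently large prime $p$ there are $\ccert\le\cuniv$ on $p^2+p+2$
  attributes with $h=4$ such that every randomized strategy asks $\Omega(p^2/\log^2p)$
  questions of some complete expert with $s=O(p\log p)$.  This expert always returns the
  closure of the premise as its counterexample.
\end{Theorem}
\begin{proof}
  Let $\Pi$ be the point set of the projective plane of order $p$.  There are $N=p^2+p+1$
  points and as many lines.  Each line has $p+1$ points, each point lies on $p+1$ lines, and
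  two lines meet in one point.  The \emph{flats} are $\emptyset$, the single points, the
  lines and $\Pi$.  Put $M=\Pi+m$ with a new attribute $m$.  The $\cuniv$-closed sets are
  $\emptyset$ and the sets $X+m$ for flats $X$.  The $\ccert$-closed sets are these together
  with the single points and the lines.  Then $h=4$.

  For $S\subseteq\Pi$, let $c_S$ be the target with base
  $\set{\set x\to\set m\mid x\in S}$.  Call a point or a line \emph{free} if it is disjoint
  from $S$.  The closed sets that are not $\cuniv$-closed are the free points and lines.  A
  point $x$ on a free line is the intersection of that line with $\set{x,m}$, so it is not
  essential.  Therefore
  \[
    s\le\sigma:=|S|+\#\set{\text{free lines}}+\#\set{\text{free points on no free line}}.
  \]

  Put $w=p/\ln p$.  Include each point in $S$ independently with probability $\delta$, where
  $(1-\delta)^p=1/w$.  Then $\delta\le(\ln w)/p\le1/w$, and a line is free with probability
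  at most $1/w$.  Given that a point is free, the lines through it are free independently,
  each with probability $1/w$.  So none of them is free with probability
  $(1-1/w)^{p+1}\le1/p\le1/w$.  The expectation of $\sigma$ is thus at most
  $3N/w\le6p\ln p$, and with probability at least $3/4$,
  \begin{equation}\label{eq:small}
    \sigma\le24\,p\ln p .
  \end{equation}

  Fix a strategy.  The set $c_S(P)$, and with it the answer to $P\to B$, is determined by at
  most one \emph{probe}, which reveals whether the point or line spanned by $P\cap\Pi$ is
  free.  We omit repeated probes.  Let $T=\lfloor w^2/100\rfloor$, and observe the run until
  it terminates, has made $T$ probes, or has found at least $w$ free lines.  At each moment
  let $K$ be the union of the points and lines that probes have shown to be free.

  The outcomes so far state that $S\cap K=\emptyset$ and that $S$ meets certain sets.  Given
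  the first condition, the points outside $K$ are independent, and the second condition is
  increasing.  By Harris's inequality, a line $Y$ probed next is free with conditional
  probability at most $(1-\delta)^{|Y\setminus K|}$.  Call this probe \emph{light} if at
  most $w$ points of $Y$ have been probed individually.  Fewer than $w$ free lines have been
  found, and each meets $Y$ in one point.  So for a light probe $|Y\cap K|\le2w$, and the
  probability is at most
  \[
    (1-\delta)^{p-2w}=w^{-1+2/\ln p}\le e^2/w .
  \]
  The expected number of free lines found by light probes is at most $e^2T/w<w/8$.  With
  probability at least $3/4$, there are fewer than $w/2$ of them.

  Let $j$ be the number of the other free lines found.  Each of them contains more than $w$
  probed points, and $j-1<w$.  Together they contain at least $jw-\binom j2\ge jw/2$ probed
  points, so $j\le2T/w\le w/50$.

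  With probability at least $1/2$, therefore, \eqref{eq:small} holds and fewer than $w$ free
  lines are found.  In that case, for large $p$,
  \[
    |K\cup S|\le w(p+1)+T+24\,p\ln p<N .
  \]
  Adding a point outside $K\cup S$ to $S$ changes the target but none of the outcomes.  So
  the run has not terminated, and it has made $T$ probes.  Under the distribution
  conditioned on~\eqref{eq:small}, every strategy thus asks at least $T/2$ questions on
  average.
\end{proof}

At height four, the worst-case number of questions to a complete expert therefore lies
between $\Omega(s^2/\log^4s)$ and $O(s^2)$, when the number of attributes is unrestricted.

To state the overall result, let $Q_k(s,n)$ be the infimum of all numbers $Q$ with the
following property.  For all $\ccert\le\cuniv$ on $n$ attributes, some randomized strategy
asks at most $Q$ questions in expectation of every $k$-partial expert whose target lies
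between these operators and satisfies $b+\mu\le s$.  Thus $Q_0$ refers to complete experts
and $Q_n$ to arbitrary ones.

\begin{Corollary}\label{cor:main}
  Fix $0<\varepsilon<1$, let $n$ be sufficiently large and $2\le s\le2^{(1-\varepsilon)n}$,
  and put $\nu=\min\set{s,n}$.  Then, with constants depending only on $\varepsilon$,
  \begin{gather*}
    Q_n(s,n)=\Theta(sn),\\
    \Omega(s\nu/\log\nu)\le Q_0(s,n)\le O\bigl(\min\set{s^2\log n,\ sn}\bigr).
  \end{gather*}
  Moreover, for every fixed $s\ge2$ and all $0\le k\le n$,
  \[
    Q_k(s,n)=\Theta(k+\log n).
  \]
  All upper bounds are attained by deterministic strategies.
\end{Corollary}
\begin{proof}
  The upper bounds follow from Theorem~\ref{thm:upper} and $h\le n$.

  If $|L|\le\varepsilon n/2$, then $U$ has at least $2^{(1-\varepsilon/2)n}/(n+1)\ge s$
  subsets of some common size, so up to $s$ addresses are available.  For $Q_n$, apply
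  Theorem~\ref{thm:partial} with $\ell=\lfloor\varepsilon n/2\rfloor$ and
  $t=\lfloor s/2\rfloor$.  For $Q_0$, apply Theorem~\ref{thm:complete} with
  $r=\min\set{\lfloor s/2\rfloor,\lfloor\varepsilon n/4\rfloor}$ and
  $t=\lfloor s/(2r)\rfloor$.  Here $r=\Theta(\nu)$ and $s/4\le tr\le s/2$.

  In the last statement, the bound $\Omega(\log n)$ is Lemma~\ref{lem:log}.  The bound
  $\Omega(k)$ for $k\ge2$ is Theorem~\ref{thm:partial} with $\ell=k$ and the single address
  $\emptyset$.
\end{proof}

\section{Conclusions}

The minimality theorem for confirmed implications extends to all questions only at the cost
of a factor of order $n$, if counterexamples may be partial.  By Corollary~\ref{cor:plain},
this is so even without background knowledge.  Complete counterexamples do not shorten the
shortest run.  They do allow a strategy whose number of questions is bounded in terms of the
length of that run and the height of $\ccert$ alone, and for arbitrary partial
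counterexamples no such bound exists.

Two gaps remain.  For complete counterexamples our bounds agree only up to logarithmic
factors.  In particular, Corollary~\ref{cor:plain-complete} and Theorem~\ref{thm:upper}
leave the best ratio to the shortest run between $\Omega(n/\log n)$ and $n$.  For
$k$-partial experts and growing $s$, the term involving $k$ is of order $sk$ in our lower
bound and $s^2k$ in our upper bound.  Finally, our strategies are not claimed to run in
polynomial time.  If the two operators are given by implications and by a list of sets, then
deciding whether the exploration is finished is already coNP-complete~\cite{Babin}.

\end{document}
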